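# Short Proofs for the Decomposition of Integer Matrices into Consecutive Ones Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Baatar, Hamacher, Ehrgott and Woeginger studied decompositions of a non-negative integer $M\times N$ matrix into consecutive ones matrices. Under the interleaf collision constraint they characterized the attainable decomposition times and computed the minimum in $\mathcal O(NM^2)$ time. We give a short, self-contained proof of both results. Two passes through each column suffice, and optimality follows from a single invariant, without networks, duality or exchange arguments. The minimum is found in $\mathcal O(MN)$ arithmetic operations, and an optimal decomposition with $K\le 2MN+1$ terms is listed in $\mathcal O(MN+KM)$ operations. We also shorten their proof that minimizing the number of terms is strongly $NP$-hard for a single row.

**Keywords:** Decomposition of integer matrices, consecutive ones property, interleaf collision constraint, linear time algorithm.

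# 1 Introduction

**Definition 1.1.** Let $\mathcal M:=\{1,\dots,M\}$ and $\mathcal N:=\{1,\dots,N+1\}$. A binary $M\times N$ matrix $Y=(y_{mn})$ is a **C1 matrix** if there are $\ell_m\le r_m$ in $\mathcal N$, $m\in\mathcal M$, such that
$$y_{mn}=1\iff \ell_m\le n<r_m .$$
We write $Y=Y([\ell_m,r_m))_{m\in\mathcal M}$. It is a **shape matrix** if the boundaries can be chosen so that
$$\ell_p\le r_m\qquad\text{whenever } |m-p|\le 1. \tag{1}$$

Throughout, $A=(a_{mn})$ is a non-negative integer $M\times N$ matrix. A **decomposition** of $A$ is an equation
$$A=\sum_k\alpha_kY^k \tag{2}$$
with positive integers $\alpha_k$ and C1 matrices $Y^k=Y([\ell^k_m,r^k_m))_{m\in\mathcal M}$. Its **decomposition time** is $DT(\alpha):=\sum_k\alpha_k$, and its **decomposition cardinality** $DC(\alpha)$ is the number of terms. We put $a_{m0}=a_{m,N+1}:=0$. The **difference matrix** $\tilde A$ has entries $\tilde a_{mn}:=a_{mn}-a_{m,n-1}$ for $m\in\mathcal M$, $n\in\mathcal N$.

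**Example 1.2.** The decomposition
$$A=\begin{pmatrix}3&1&0\\0&1&3\end{pmatrix}=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}+2\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix}$$
has time 3 and cardinality 2. The last matrix is not a shape matrix, since $\ell_2=3>2=r_1$. With shape matrices, time 4 is needed (Example 3.5).

**Application 1.3 (Multileaf Collimators).** In radiotherapy, $A$ prescribes the intensity of a beam, and $\ell_m,r_m$ are the positions of two metal leaves shielding row $m$. Condition (1), the interleaf collision constraint, keeps a leaf from passing the opposite leaves of its own and the adjacent rows. The two objectives measure the duration of irradiation and the number of leaf settings.

The paper of Baatar *et al.* (2005) contains three theorems. Theorems 3.2 and 3.7 there together solve the problem of minimizing $DT(\alpha)$ over decompositions into shape matrices. Theorem 4.1 states that minimizing $DC(\alpha)$ is strongly $NP$-hard even if $M=1$. We prove these three theorems in Sections 2, 3 and 4, respectively, the second with a better running time. Each section ends with a comparison to earlier work. The only external result used is the strong $NP$-completeness of three partitioning, in Section 4. Running times count arithmetic operations and comparisons.

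# 2 Decompositions and Schedules

Think of cell $(m,n)$ as being exposed during one time interval of length $a_{mn}$, with start $s_{mn}$ and finish $f_{mn}$.

**Definition 2.1.** A **schedule** for $A$ is a real matrix $F=(f_{mn})$, $m\in\mathcal M$, $0\le n\le N+1$, with $f_{m0}=0$, such that $F$ and the numbers $s_{mn}:=f_{mn}-a_{mn}$ satisfy, for all $n\in\mathcal N$,
$$f_{m,n-1}\le f_{mn},\qquad s_{m,n-1}\le s_{mn}\qquad\text{for all } m, \tag{3}$$
$$s_{mn}\le f_{pn}\qquad\text{whenever } |m-p|\le1. \tag{4}$$

For $p=m$, condition (4) is automatic. In column $N+1$ starts and finishes coincide, so (4) forces this column to be constant. Its value is the **length** of the schedule.

**Theorem 2.2.** *Let $T\ge0$ be an integer. Then $A$ has a decomposition into shape matrices with $DT(\alpha)=T$ if and only if it has a schedule of length $T$.*

*Proof.* "$\Rightarrow$" Choose boundaries satisfying (1) for each $Y^k$, and put
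$$f_{mn}:=\sum_{k:\ \ell^k_m\le n}\alpha_k,\qquad s_{mn}:=\sum_{k:\ r^k_m\le n}\alpha_k .$$
By (2), $f_{mn}-s_{mn}=a_{mn}$. Both sums are non-decreasing in $n$ and run from $0$ to $T$. If $|m-p|\le 1$, then by (1) every term of $s_{mn}$ occurs in $f_{pn}$. This gives (4).

"$\Leftarrow$" For $t=1,\dots,T$ put
$$\ell^t_m:=\min\{n:\ t\le f_{mn}\},\qquad r^t_m:=\min\{n:\ t\le s_{mn}\}. \tag{5}$$
These numbers lie in $\mathcal N$, since both sequences run from $0$ to $T$. If $|m-p|\le1$ and $n=r^t_m$, then $t\le s_{mn}\le f_{pn}$, so $\ell^t_p\le r^t_m$. Hence (5) defines a shape matrix $Y^t$. By (3),
$$y^t_{mn}=1\iff s_{mn}<t\le f_{mn},$$
which holds for exactly $a_{mn}$ values of $t$. Thus $A=Y^1+\dots+Y^T$. □

Theorem 3.2 of Baatar *et al.* (2005) is the same statement in other variables.

**Corollary 2.3.** *Let $T\ge 0$ be an integer. Then $A$ has a decomposition into shape matrices with time $T$ if and only if there are non-negative $M\times(N+1)$ matrices $L=(\alpha^\ell_{mn})$ and $R=(\alpha^r_{mn})$, with all row sums equal to $T$, such that $L-R=\tilde A$ and*
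$$\sum_{k=1}^n\alpha^r_{mk}\le\sum_{k=1}^n\alpha^\ell_{pk}\qquad\text{for } n\in\mathcal N,\ |m-p|=1 .$$

*Proof.* Substitute $\alpha^\ell_{mn}=f_{mn}-f_{m,n-1}$ and $\alpha^r_{mn}=s_{mn}-s_{m,n-1}$, with $f_{m0}=s_{m0}=0$. Then $L-R=\tilde A$ means $f_{mn}-s_{mn}=a_{mn}$, non-negativity is (3), the displayed inequality is (4), and the common row sum is the length. □

Schedules are not new. They describe the unidirectional leaf motion of Bortfeld *et al.* (1994) and Kamath *et al.* (2003), and their time intervals are the "rods" of Siochi (1999). Reading off one matrix per time level, as in (5), belongs to the same tradition; see also Kalinowski (2008). Since (5) defines all the matrices at once, it replaces the repeated extraction and updating of $L$ and $R$ in the original proof.

# 3 Linear Algorithm for Constrained Decomposition Time

By Theorem 2.2 it suffices to find an integer schedule of minimum length. Written in terms of $F$ alone, (3) and (4) are equivalent to the lower bounds
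$$f_{mn}\ge f_{m,n-1}+\max\{0,\tilde a_{mn}\}, \tag{6}$$
$$f_{mn}\ge f_{m-1,n}-a_{m-1,n}\qquad(m>1), \tag{7}$$
$$f_{mn}\ge f_{m+1,n}-a_{m+1,n}\qquad(m<M). \tag{8}$$
Although (7) and (8) make adjacent entries depend on each other, it is enough to enforce each bound once.

**Algorithm 3.1 (Least Schedule).**

**Input:** Matrix $A$

**Output:** Schedule $F$ of minimum length

1. Set $f_{m0}:=0$ for all $m\in\mathcal M$.
2. For $n=1,\dots,N+1$ do
   - a) for $m=1,\dots,M$: $\quad f_{mn}:=f_{m,n-1}+\max\{0,\tilde a_{mn}\}$
   - b) for $m=2,\dots,M$: $\quad f_{mn}:=\max\{f_{mn},\ f_{m-1,n}-a_{m-1,n}\}$
   - c) for $m=M-1,\dots,1$: $\quad f_{mn}:=\max\{f_{mn},\ f_{m+1,n}-a_{m+1,n}\}$

**Theorem 3.2.** *Algorithm 3.1 computes in $\mathcal O(MN)$ time an integer schedule $F$ such that $F\le G$ entrywise for every schedule $G$. The length of $F$ is the minimum time of a decomposition of $A$ into shape matrices.*

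*Proof.* Running time and integrality are clear.

*Feasibility.* Consider column $n$. Step a) establishes (6), which persists because the entries of the column only increase. Step b) establishes (7), and step c) establishes (8). It remains to see that c) preserves (7). Raising $f_{mn}$ can endanger only the inequality $f_{m+1,n}\ge f_{mn}-a_{mn}$. But if c) raises $f_{mn}$, the new value is $f_{m+1,n}-a_{m+1,n}\le f_{m+1,n}$, so that inequality still holds.

*Minimality.* Let $G=(g_{mn})$ be a schedule, and suppose that all entries computed so far are at most the corresponding entries of $G$. Any new value of $f_{mn}$ is the right-hand side of (6), (7) or (8). It is therefore at most the same expression for $G$, which is at most $g_{mn}$. By induction, $F\le G$.

The last assertion follows from Theorem 2.2. □

This solves the decomposition time problem. To list the decomposition efficiently, we collect equal terms.

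**Corollary 3.3.** *A minimum time decomposition of $A$ into $K\le2MN+1$ shape matrices, each given by its boundaries, can be found in $\mathcal O(MN+KM)$ time.*

*Proof.* Let $0=t_0<\dots<t_K=T$ be the distinct entries of the computed schedule $F$ and of $S=(s_{mn})$. Then $K\le 2MN+1$. The boundaries (5) are constant for $t_{k-1}<t\le t_k$, so
$$A=\sum_{k=1}^K(t_k-t_{k-1})\,Y^{t_k}.$$
Keep one pointer in each row of $F$ and of $S$. Given $t_{k-1}<T$, advance each pointer to the first entry exceeding $t_{k-1}$. The least of these $2M$ entries is $t_k$, and the pointers are the boundaries of $Y^{t_k}$. The pointers advance $\mathcal O(MN)$ times in total, and each $k$ costs a further $\mathcal O(M)$ operations. □

**Remark 3.4.** Theorem 3.7 of Baatar *et al.* (2005) is stated for integer programs (DT–IP) and $(SP_n)$, whose variable $w_{mn}$ is the slack in (6). Under this substitution, (DT–IP) asks for an integer schedule of minimum length. Problem $(SP_n)$ asks for the entrywise least feasible column $n$, given the earlier columns, and the proof of Theorem 3.2 applies unchanged to one column. We thus solve these programs in $\mathcal O(MN)$ and $\mathcal O(M)$ time, in place of $\mathcal O(NM^2)$ and $\mathcal O(M^2)$.

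The argument also validates their own procedure for $(SP_n)$. After step a), it treats $m=2,\dots,M$ in turn. If $f_{mn}\le s_{m-1,n}$, it applies assignment b) to row $m$. Otherwise it applies assignment c) to rows $m-1,m-2,\dots$ for as long as entries change. Minimality follows as above. Setting a finish equal to a neighbor's start makes (4) hold in both directions between these two rows. It can spoil only the inequality between the raised start and the other neighbor's finish, which is examined next. Hence (4) holds among rows $1,\dots,m$ once $m$ has been treated.

**Example 3.5.** Take $A$ from Example 1.2. Step b) raises $f_{22}$ from 1 to 2, step c) raises $f_{14}$ from 3 to 4, and the two passes change nothing else. Omitting column 0, we obtain
$$F=\begin{pmatrix}3&3&3&4\\0&2&4&4\end{pmatrix},\qquad S=\begin{pmatrix}0&2&3&4\\0&1&1&4\end{pmatrix}.$$
The minimum time is 4, and (5) gives
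$$A=Y\begin{pmatrix}[1,2)\\ [2,2)\end{pmatrix}+Y\begin{pmatrix}[1,2)\\ [2,4)\end{pmatrix}+Y\begin{pmatrix}[1,3)\\ [3,4)\end{pmatrix}+Y\begin{pmatrix}[4,4)\\ [3,4)\end{pmatrix}.$$

If all C1 matrices are allowed, replace (4) by the requirement that the last column be constant. The proof of Theorem 2.2 then applies with $p=m$ only. The least schedule is obtained by performing step a) alone and raising the last column to its maximum. This gives the familiar unconstrained optimum $\max_m\sum_n\max\{0,\tilde a_{mn}\}$.

The idea of removing collisions by delaying leaves appears in Siochi (1999) and Kamath *et al.* (2003). The latter authors repair violations repeatedly and treat bidirectional motion by a separate argument. Kalinowski (2005) used duality to express the minimum time as a maximum path weight in a digraph.

The closest work is that of Engelbeen and Fiorini (2010), who simplified the earlier approaches by a reduction to a maximum value potential in a network without negative cycles. Inequalities (6)–(8) are a system of this kind. Their bound, $\mathcal O(MN\log M+KM)$, is the best earlier one known to us.

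The simplification offered here rests on the observation that step c) cannot undo step b). Because of it, the existence, integrality, optimality and computation of the least schedule all follow from the two paragraphs proving Theorem 3.2. The auxiliary network, the theory of potentials and the shortest path algorithm are no longer needed. Forward and backward passes as such are an old device, used for distance transforms by Rosenfeld and Pfaltz (1966).

# 4 Single-Row Decomposition Cardinality is Strongly NP-hard

For $M=1$ we drop the row index. Let $e_1,\dots,e_{N+1}$ be the unit vectors. A row is determined by its differences, so (2) is equivalent to
$$\tilde A=\sum_k\alpha_k\,(e_{\ell^k}-e_{r^k}). \tag{9}$$

**Theorem 4.1.** *Minimizing the decomposition cardinality is strongly $NP$-hard, even if $A$ has only one row.*

*Proof.* We reduce from the following problem, which is strongly $NP$-complete (Garey and Johnson, 1979).

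**Three Partitioning (3-PART)**

Input: Positive integers $B,Q,b_1,\dots,b_{3Q}$ with $\sum_jb_j=QB$ and $B/4<b_j<B/2$.

Question: Can $\{1,\dots,3Q\}$ be partitioned into sets $T_1,\dots,T_Q$ with $\sum_{j\in T_q}b_j=B$ for all $q$? (The bounds on $b_j$ force such sets to be triples.)

Let $N:=4Q-1$, and let $A$ be the row with differences
$$\tilde A=(b_1,\dots,b_{3Q},\underbrace{-B,\dots,-B}_{Q}).$$
The entries of $A$ lie between $0$ and $QB$, so the construction is polynomial even in unary encoding.

**Claim:** $A$ has a decomposition with at most $3Q$ terms $\iff$ the partition exists.

"$\Leftarrow$" For $j\in T_q$ use the interval $[j,3Q+q)$ with coefficient $b_j$. Then (9) holds.

"$\Rightarrow$" Discard empty intervals. Since $b_j>0$, equation (9) shows that an interval starts at each $j\le3Q$. This accounts for all the intervals, so they are $[j,r^j)$ with $r^j>j$, for $j=1,\dots,3Q$.

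Give position $3Q+q$ the color $q$, for $q=1,\dots,Q$. Then, for $j=3Q,\dots,1$, give $j$ the color of $r^j$. Let $T_q$ be the set of $j\le 3Q$ with color $q$. Both boundaries of each interval have the same color, so adding the coordinates of color $q$ in (9) yields
$$\sum_{j\in T_q}b_j-B=0. \qquad\square$$

A one-row C1 matrix is a shape matrix, so the theorem holds with or without constraint (1).

The instance is that of Baatar *et al.* (2005), with one repeated entry deleted. Their proof selects a decomposition of maximum total interval length, shows by an exchange argument that no interval starts where another ends, and recovers the triples by induction. The coloring reads the triples off any decomposition with at most $3Q$ terms, so none of this normalization is required. The underlying link between short decompositions and zero-sum sets of differences is known from the approximation algorithms of Bansal *et al.* (2011). For further hardness results on single rows, see Bredereck *et al.* (2015).

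# References

Baatar, D., Hamacher, H., Ehrgott, M., and Woeginger, G. (2005). Decomposition of integer matrices and multileaf collimator sequencing. *Discrete Applied Mathematics*, **152**, 6–34. Statement numbers refer to the preprint of 19 October 2004.

Bansal, N., Chen, D., Coppersmith, D., Hu, X., Luan, S., Misiołek, E., Schieber, B., and Wang, C. (2011). Shape rectangularization problems in intensity-modulated radiation therapy. *Algorithmica*, **60**, 421–450.

Bortfeld, T., Kahler, D., Waldron, T., and Boyer, A. (1994). X-ray field compensation with multileaf collimators. *International Journal of Radiation Oncology, Biology, Physics*, **28**(3), 723–730.

Bredereck, R., Chen, J., Hartung, S., Komusiewicz, C., Niedermeier, R., and Suchý, O. (2015). On explaining integer vectors by few homogeneous segments. *Journal of Computer and System Sciences*, **81**(4), 766–782.

Engelbeen, C. and Fiorini, S. (2010). Constrained decompositions of integer matrices and their applications to intensity modulated radiation therapy. *Networks*, **55**(2), 138–148.

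Garey, M. and Johnson, D. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W.H. Freeman, San Francisco.

Kalinowski, T. (2005). A duality based algorithm for multileaf collimator field segmentation with interleaf collision constraint. *Discrete Applied Mathematics*, **152**, 52–88.

Kalinowski, T. (2008). Reducing the tongue-and-groove underdosage in MLC shape matrix decomposition. *Algorithmic Operations Research*, **3**(2), 165–174.

Kamath, S., Sahni, S., Li, J., Palta, J., and Ranka, S. (2003). Leaf sequencing algorithms for segmented multileaf collimation. *Physics in Medicine and Biology*, **48**(3), 307–324.

Rosenfeld, A. and Pfaltz, J. (1966). Sequential operations in digital picture processing. *Journal of the ACM*, **13**(4), 471–494.

Siochi, R. (1999). Minimizing static intensity modulation delivery time using an intensity solid paradigm. *International Journal of Radiation Oncology, Biology, Physics*, **43**(3), 671–680.
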